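# Definite Non-Ancestral Relations and Weak Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable $x$ is definite non-ancestral to $y$ when no graph in a Markov equivalence class has a directed path from $x$ to $y$. The effect of $x$ on $y$ is then zero, but a finite sample may show only that it is small. We determine how small. We consider linear Gaussian models with an unknown graph, hidden confounding and arbitrarily weak edges, and we replace faithfulness by a small random relative perturbation of the parameters. For every equivalence class and every definite non-ancestral pair, the optimal confidence bound on the total effect is eventually zero, of order $n^{-1/2}$, or of order $n^{-1/4}$. No other rate occurs, and one procedure attains all three without knowing the class. For the class of a DAG, a polynomial-time criterion on the CPDAG identifies the pairs with the slowest rate. The smallest example is the configuration of Meek's third orientation rule.

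## 1 Introduction

Causal graphical models describe a system of random variables by a directed acyclic graph (DAG) whose edges stand for direct effects. Conditional independences determine this graph only up to Markov equivalence, so they support only those conclusions that hold throughout an equivalence class. Chen, Drton and Shojaie [3] made one such conclusion a target of inference. They call $x$ *definite non-ancestral* (DNA) to $y$, written $x\not\rightsquigarrow y$, if no member of the class has a directed path from $x$ to $y$. They learn these relations from independences that are destroyed by conditioning on one more variable, a rule also studied in [4]. Each relation is read as a guarantee that changing $x$ will not change $y$.

Their sample guarantees rest on DNA-faithfulness, under which the small partial correlations used by the algorithm come from true d-separations. Weak edges can violate this assumption. We therefore ask a quantitative question: *when $x\not\rightsquigarrow y$, how large an effect of $x$ on $y$ remains compatible with $n$ observations?*

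The answer depends on the surrounding graph. In all three DAGs of Table 1, the algorithm of [3] finds $z\not\rightsquigarrow u$ from the same v-structure, and the relation remains true if hidden confounders are allowed. Yet the relation has a different statistical strength in each.

| DAG | Optimal bound on the effect of $z$ on $u$ |
|---|---|
| $G_1$: $u\to z\leftarrow v$ | order $n^{-1/2}$ |
| $G_2$: $G_1$ together with $u\leftarrow s\to v$ | $0$, with probability tending to one |
| $G_3$: $G_2$ together with $s\to z$ | order $n^{-1/4}$ |

*Table 1: One DNA relation and three rates.*

We prove that these are the only possible rates, for DAGs and for all acyclic models with hidden confounders (Theorems 2 and 3). The rate $n^{-1/4}$ occurs when the relation can be broken by an edge that creates new dependences only through descendants of colliders. For DAGs we characterize these relations explicitly (Theorem 1).

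Some restriction on cancellations is needed for any such result, because causal effects cannot be estimated uniformly consistently under faithfulness alone [5, 11]. Strong faithfulness restores uniform consistency [17], but it excludes weak edges and much of the parameter space [16]. In the spirit of smoothed analysis [13], we allow arbitrary bounded parameters and multiply each by an independent random factor close to one. Absent edges stay absent and weak edges stay weak. Priors and relaxed faithfulness constraints have been used to bound effects in instrumental variable settings [2, 12].

Two lines of work are closest to ours. Without hidden variables, $k$-triangle-faithfulness permits weak edges and gives uniformly consistent estimators [14]. Under that assumption, R. Zhao [20] determines the length of honest confidence intervals near a distribution at which one edge of a known skeleton is absent. We allow hidden confounding, an unknown skeleton and any number of weak edges. Evans [8] shows that models with a common tangent space may require effects of order $n^{-1/4}$ to be distinguished, as happens for DAGs near complete independence. Our lower bound uses this mechanism, but at distributions that are faithful to the graph. To our knowledge, the optimal rate for each individual DNA relation has not been determined before.

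## 2 Graphical preliminaries

A *mixed graph* $H$ on a set $V$ of $p$ nodes has directed edges $a\to b$ and bidirected edges $a\leftrightarrow b$. The latter represent hidden confounding, and a pair of nodes may carry both kinds. Our graphs have no directed cycles. We write $\mathrm{pa}_H$, $\mathrm{an}_H$ and $\mathrm{de}_H$ for parents, ancestors and descendants. Each node is its own ancestor and descendant.

A *walk* may repeat nodes and edges, whereas a *path* may not. An interior occurrence of a node is a *collider* if both adjoining edges have an arrowhead there. A *triple* $(u,v,S)$ consists of distinct nodes $u,v$ and a set $S\subseteq V\setminus\{u,v\}$. A walk from $u$ to $v$ is *open* given $S$ if all its colliders lie in $S$ and none of its non-colliders do. If there is no open walk, the triple is a *separation*.

This agrees with the usual definition, which only asks colliders to be ancestors of $S$. Indeed, at a collider in $\mathrm{an}_H(S)\setminus S$ we can insert a *round trip* along a shortest directed path to $S$. The same observation shows that

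$$
(u,v,S)\text{ a separation of }H,\quad c\in\mathrm{an}_H(S)\setminus\{u,v\}
\quad\Longrightarrow\quad (u,v,S\cup\{c\})\text{ a separation of }H. \tag{1}
$$

A walk is *short* if it uses each edge at most twice. If an open walk exists then a short one does, since we can cut between two traversals of an edge in the same direction.

A *class* $\mathcal C$ consists of all mixed graphs with a given set of separations. We write $x\not\rightsquigarrow y$ if $x\notin\mathrm{an}_H(y)$ for all $H\in\mathcal C$, and $y\rightsquigarrow x$ if $y\in\mathrm{an}_H(x)$ for all $H\in\mathcal C$. For a DAG $G$, we denote its class by $\mathcal C(G)$ and the set of DAGs in that class by $[G]$. The completed partially directed acyclic graph (CPDAG) $G^*$ has the skeleton of $G$ and directs the edges on which all members of $[G]$ agree. Its parent sets are denoted by $\mathrm{pa}^*$. A node $b$ is a *possible descendant* of $a$ if $b=a$ or $G^*$ has a path from $a$ to $b$ on which no edge points backwards.

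We use three known facts.

**(F1)** [1] The graph $G^*$ has no partially directed cycle. Its undirected components, called chain components, are chordal, and $\mathrm{pa}^*$ is constant on each. The members of $[G]$ are obtained by orienting each component without cycles or v-structures. Any node can be made the source of its component, and its descendants are then exactly its possible descendants.

**(F2)** [10] Every mixed graph $H$ has a *maximal ancestral graph* (MAG) $M$ with the same separations and ancestral relations. Two nodes are adjacent in $M$ exactly when $H$ joins them by an *inducing path*, a path whose interior nodes are all colliders and ancestors of an endpoint. They are then joined by a single edge, which has a tail at an endpoint exactly when that endpoint is an ancestor of the other. Non-adjacent nodes $u,v$ are separated by $\mathrm{an}_M(\{u,v\})\setminus\{u,v\}$. MAGs in the same class have the same adjacencies and unshielded colliders, and a DAG is its own MAG.

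**(F3)** [18] Every MAG $M$ is equivalent to a MAG that contains all directed edges of $M$ and whose bidirected edges occur in every MAG of the class.

For $H\in\mathcal C(G)$, the graph supplied by (F2) and (F3) is a member of $[G]$. Hence every descendant of a node in $H$ is a possible descendant of that node in $G^*$. In particular, the DNA relations of $\mathcal C(G)$ are exactly those of $[G]$ studied in [3].

## 3 Slow Non-Ancestral Relations

Fix a class $\mathcal C$. A walk from $u$ to $v$, in any graph on $V$, is *violating* if it is open given $S$ for some separation $(u,v,S)$ of $\mathcal C$. A supergraph of a member of $\mathcal C$ belongs to $\mathcal C$ exactly when it has no violating walk. A violating *path* is a more special object: it has no round trips, so its colliders must lie in $S$ itself.

**Definition 1 (Silent edges and slow relations).** Let $H\in\mathcal C$, and let $e$ be a directed edge such that $H+e$ is acyclic. The edge $e$ is *silent* for $H$ if $H+e$ has no violating path. A relation $x\not\rightsquigarrow y$ is *slow* if $x\in\mathrm{an}_{H+e}(y)$ for some $H\in\mathcal C$ and some edge $e$ that is silent for $H$.

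By acyclicity, $x\not\rightsquigarrow y$ cannot be slow if $y\rightsquigarrow x$. We first describe slow relations in the CPDAG, and then give the properties of silent edges that determine the rates. All proofs are in the Appendix.

### 3.1 Slow relations from CPDAGs

**Definition 2 (Hinge).** Let $P=\mathrm{pa}^*(x)$ and $j\in P$. Put $F=\mathrm{pa}^*(j)$ and $Q=P\setminus(F\cup\{j\})$. The node $j$ is a *hinge* of $x$ if

1. $F\subseteq P$;
2. every $q\in Q$ is adjacent to all nodes of $F\cup\{j\}$ and satisfies $\mathrm{pa}^*(q)\subseteq P$;
3. no two non-adjacent nodes of $Q$ are joined by an undirected path of $G^*$ whose interior avoids $P$.

**Theorem 1 (Slow relations via the CPDAG).** *Let $G$ be a DAG with $x\not\rightsquigarrow y$. This relation is slow in $\mathcal C(G)$ if and only if $y$ is a possible descendant of a hinge of $x$.*

The criterion needs only adjacency and reachability checks, although Definition 1 ranges over all confounded explanations of $G$.

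In Table 1, the node $z$ has no hinge in $G_1$ or $G_2$. The class of $G_1$ contains $u\leftrightarrow z\leftrightarrow v$, so $u\rightsquigarrow z$ fails there. In every MAG equivalent to $G_2$, the walk $z,u,s,v,z$ has no collider, which forces $u\rightsquigarrow z$. The CPDAG of $G_3$ has the undirected path $u-s-v$, and Meek's third rule [9] orients $s\to z$. Here $s$ is a hinge of $z$, so $z\not\rightsquigarrow s$, $z\not\rightsquigarrow u$ and $z\not\rightsquigarrow v$ are all slow.

### 3.2 Slow relations from separations

**Lemma 1 (Silent edges are used twice).** *Let $e$ be silent for $H\in\mathcal C$.*

*(i) Every violating walk in $H+e$ uses $e$ at least twice.*

*(ii) The edge $e$ is also silent for the MAG of $H$.*

Several weak edges might conceivably combine to produce an intermediate rate, such as $n^{-1/3}$. The next lemma is what excludes this.

**Lemma 2 (One edge at a time).** *Let $K$ be an acyclic graph obtained from $H\in\mathcal C$ by adding directed edges. If $K$ has no violating path and $H+e\in\mathcal C$ for each added edge $e$, then $K\in\mathcal C$.*

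## 4 Bounding effects from data

We consider linear structural equation models

$$
X=B^TX+\varepsilon,\qquad \varepsilon\sim N(0,\Omega).
$$

The *support* of the parameter $\phi=(B,\Omega)$ has an edge $a\to b$ when $\beta_{ab}\ne0$, and an edge $a\leftrightarrow b$ when $a\neq b$ and $\omega_{ab}\ne0$. The covariance matrix and the total effect of $x$ on $y$ are

$$
\Sigma(\phi)=(I-B)^{-T}\Omega(I-B)^{-1},\qquad \tau_{xy}(\phi)=[(I-B)^{-1}]_{xy}.
$$

Fix $p$, a bound $L\ge3$ and a perturbation size $\eta\in(0,1/2]$. Let $\Phi$ be the compact set of parameters with acyclic support, entries in $[-L,L]$ and $\Omega\succeq I/L$. Write $\theta\circ t$ for the coordinatewise product, where $\omega_{ab}=\omega_{ba}$ counts as one coordinate. Let $\Theta$ be the set of $\theta$ such that $\theta\circ t\in\Phi$ for every $t$ with entries in $[1-\eta,1+\eta]$.

For $\theta\in\Theta$, the law $\mathbb P_\theta$ is defined as follows. First draw a vector $\xi$ with independent entries uniform on $[1-\eta,1+\eta]$. Then draw $n$ independent observations from $N(0,\Sigma(\theta\circ\xi))$. The perturbation is drawn only once and is not observed.

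**Definition 3 (Honest bound).** Fix $\alpha\in(0,1)$. A statistic $U_n$ is an *honest bound* for $(x,y)$ if

$$
\mathbb P_\theta\{|\tau_{xy}(\theta\circ\xi)|\le U_n\}\ge1-\alpha\qquad\text{for all }\theta\in\Theta.
$$

Coverage is thus required for all graphs, however weak their edges. For a relation $x\not\rightsquigarrow y$ of a class $\mathcal C$, we will show that the optimal order of an honest bound is

$$
r_n=\begin{cases}
0&\text{if }y\rightsquigarrow x,\\
n^{-1/4}&\text{if the relation is slow},\\
n^{-1/2}&\text{otherwise.}
\end{cases} \tag{2}
$$

### 4.1 An adaptive bound

For a triple $(u,v,S)$, let $f_{uvS}$ be the minor of $\Sigma$ with rows $(u,S)$ and columns $(v,S)$. It vanishes exactly when $X_u$ and $X_v$ are independent given $X_S$. For a walk $W$, let $\phi^W$ be the product of its edge parameters, counted with multiplicity. The *edge part* of a monomial in $\phi$ is obtained by deleting the variances $\omega_{aa}$.

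The next lemma is a variant of known trek and walk expansions [7, 15, 19]. We include a proof because we need to keep track of multiplicities.

**Lemma 3 (Minors and walks).** *Regard $f_{uvS}$ as a polynomial in the parameters of a mixed graph $H$, and consider the walks $W$ in $H$ from $u$ to $v$ that are open given $S$. Each $\phi^W$ is divisible by the edge part of some term of $f_{uvS}$. The edge part of each term of $f_{uvS}$ is divisible by some $\phi^W$.*

In particular, $f_{uvS}$ is the zero polynomial exactly for the separations of $H$. Call $\phi\in\Phi$ *$\delta$-regular* if

$$
|f_{uvS}(\phi)|\ge\delta\,|\phi^W|
$$

for every triple $(u,v,S)$ and every short walk $W$ from $u$ to $v$ that is open given $S$. This condition limits cancellation but puts no lower bound on any edge.

**Lemma 4 (Cancellation is unlikely).** *There is $\delta=\delta(p,L,\eta,\alpha)>0$ such that, for every $\theta\in\Theta$, the parameter $\theta\circ\xi$ is $\delta$-regular with probability at least $1-\alpha/2$.*

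Let $\hat\Sigma_n$ be the sample second moment matrix. By Chebyshev's inequality there is a constant $C_\alpha$ such that $\|\hat\Sigma_n-\Sigma(\phi)\|\le C_\alpha/\sqrt n$ with probability at least $1-\alpha/2$, for every fixed $\phi\in\Phi$.

> **Algorithm 1: Bounding all total effects**
>
> **Input:** The matrix $\hat\Sigma_n$.
>
> 1. Retain all $\delta$-regular $\phi\in\Phi$ with $\|\Sigma(\phi)-\hat\Sigma_n\|\le C_\alpha/\sqrt n$.
> 2. For each pair $(x,y)$, let $U_n(x,y)$ be the maximum of $|\tau_{xy}(\phi)|$ over the retained $\phi$, or $0$ if none is retained.
>
> **Output:** The bounds $U_n(x,y)$.

**Theorem 2 (Sample guarantee).** *For every $n$, the bounds of Algorithm 1 are honest, simultaneously for all pairs. If the support of $\theta\in\Theta$ lies in $\mathcal C$ and $x\not\rightsquigarrow y$ in $\mathcal C$, then*

$$
U_n(x,y)=O_{\mathbb P_\theta}(r_n).
$$

*When $r_n=0$, this means that $\mathbb P_\theta\{U_n(x,y)=0\}\to1$.*

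### 4.2 Optimality

**Theorem 3 (Optimality of the rates).** *Let $x\not\rightsquigarrow y$ in a class $\mathcal C$, and suppose that $r_n\ne0$. There is $\theta\in\Theta$ with support in $\mathcal C$ such that every sequence of honest bounds for $(x,y)$ satisfies*

$$
\lim_{\kappa\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P_\theta\{U_n\ge\kappa r_n\}\ge1-\alpha.
$$

If $(x,y)$ is not a DNA pair, some $\theta$ with support in $\mathcal C$ gives an almost surely nonzero effect, and no honest bound tends to zero there. Theorems 2 and 3 therefore settle the rate for all pairs in all classes.

One may prefer to assume $\delta$-regularity instead of perturbing the parameters. Algorithm 1 has ordinary coverage $1-\alpha/2$ at every fixed $\delta$-regular parameter. Any bound with this property is honest by Lemma 4, so Theorem 3 applies to it as well.

## 5 Applications

### 5.1 Relations learned from small conditioning sets

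At level $0$, the rules of [3] conclude $x\not\rightsquigarrow y$ in two situations. Either $x$ and $y$ are marginally separated, or some node $v$ is marginally separated from $y$ but connected to $y$ given $x$.

**Corollary 1 (Relations that are never slow).** *No relation learned at level $0$ is slow. If the skeleton of a DAG $G$ has no induced subgraph with four nodes and five edges, then no relation of $\mathcal C(G)$ is slow.*

Slow relations appear at level $1$. Consider the model

$$
X_z=\varepsilon_z,\qquad X_s=hX_z+\varepsilon_s,\qquad X_u=X_s+\varepsilon_u,\qquad X_v=X_s+\varepsilon_v,
$$

where $\varepsilon_s,\varepsilon_u,\varepsilon_v$ are mutually independent and each is correlated with $\varepsilon_z$. At $h=0$ the only separation is $(u,v,\{s\})$, as in $G_3$. In general,

$$
\operatorname{Cov}(X_u,X_v\mid X_s)=-\frac{h^2\,\omega_{uz}\omega_{vz}}{\operatorname{Var}(X_s)}.
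$$

Thresholding partial correlations at $\lambda$ therefore yields $z\not\rightsquigarrow u$ even when the effect $h$ is of order $\sqrt\lambda$.

A single observed common cause can make many relations slow. Take a DAG in which every edge goes from a source to a sink. By Corollary 1 it has no slow relation. Now add a node $j$, such as a batch variable, as a parent of all other nodes. Then $j$ is a hinge of every sink $x$ that had at least two parents. Every node is a descendant of $j$, so *every* relation $x\not\rightsquigarrow y$ from such a sink is now slow.

### 5.2 Models without hidden variables

**Corollary 2 (Causal sufficiency).** *Restrict $\Phi$ and $\Theta$ to diagonal $\Omega$, and let $x\not\rightsquigarrow y$ in $[G]$. Then Theorems 2 and 3 hold with $r_n=0$ if $y$ is an ancestor of $x$ in every member of $[G]$, and with $r_n=n^{-1/2}$ otherwise.*

Allowing hidden confounders thus leaves the DNA relations of a DAG unchanged, but it can change their cost. To exclude an effect of size $h$ takes at most order $h^{-2}$ observations without confounders. With confounders it takes order $h^{-4}$ exactly for the pairs in Theorem 1.

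## 6 Conclusion

We have shown that a DNA relation supports a confidence bound at one of three rates, and we have determined which rate applies to each relation. The results concern linear Gaussian models with a fixed number of variables. Coverage is uniform, but the constants in the rates depend on the parameter, and Algorithm 1 is not computationally efficient. It remains open to find efficient bounds with good dependence on $p$, and to extend the hinge criterion to classes that contain no DAG.

## References

1. S. A. Andersson, D. Madigan and M. D. Perlman (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.
2. I. G. Bucur, T. Claassen and T. Heskes (2017). Robust causal estimation in the large-sample limit without strict faithfulness. *AISTATS*.
3. W. Chen, M. Drton and A. Shojaie (2021). Definite non-ancestral relations and structure learning. arXiv:2105.10350.
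4. T. Claassen and T. Heskes (2011). A logical characterization of constraint-based causal discovery. *UAI*.
5. N. Cornia and J. M. Mooij (2014). Type-II errors of independence tests can lead to arbitrarily large errors in estimated causal effects: an illustrative example. *UAI Workshop on Causal Inference*.
6. G. A. Dirac (1961). On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 25.
7. J. Draisma, S. Sullivant and K. Talaska (2013). Positivity for Gaussian graphical models. *Advances in Applied Mathematics* 50.
8. R. J. Evans (2020). Model selection and local geometry. *Annals of Statistics* 48.
9. C. Meek (1995). Causal inference and causal explanation with background knowledge. *UAI*.
10. T. Richardson and P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
11. J. M. Robins, R. Scheines, P. Spirtes and L. Wasserman (2003). Uniform consistency in causal inference. *Biometrika* 90.
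12. R. Silva and R. J. Evans (2016). Causal inference through a witness protection program. *Journal of Machine Learning Research* 17.
13. D. A. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51.
14. P. Spirtes and J. Zhang (2014). A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. *Statistical Science* 29.
15. S. Sullivant, K. Talaska and J. Draisma (2010). Trek separation for Gaussian graphical models. *Annals of Statistics* 38.
16. C. Uhler, G. Raskutti, P. Bühlmann and B. Yu (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics* 41.
17. J. Zhang and P. Spirtes (2003). Strong faithfulness and uniform consistency in causal inference. *UAI*.
18. J. Zhang and P. Spirtes (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.
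19. Q. Zhao (2024). A matrix algebra for graphical statistical models. arXiv preprint.
20. R. Zhao (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

## 7 Appendix

### 7.1 Proofs for Section 3

We start with an operation on walks. If a node $c$ occurs more than once on $W$, let $W_c$ be the walk obtained by deleting the part between its first and last occurrences.

**Lemma 5 (Cutting a walk).** *Let $W$ be a walk from $u$ to $v$ in an acyclic graph, open given $S$, and let $c$ be a repeated node. If $W_c$ is not open given $S$, then $c\notin S\cup\{u,v\}$ and $W_c$ is open given $S\cup\{c\}$. Moreover, the deleted part begins with a directed path from $c$ to $S$ and ends with the reverse of such a path. These two segments share no step of $W$.*

*Proof.* If $c\in\{u,v\}$, then $W_c$ is a subwalk of $W$ and is open. If $c\in S$, both occurrences are colliders, so $c$ is a collider on $W_c$ and $W_c$ is open. Hence $c\notin S\cup\{u,v\}$, and $c$ must be a collider on $W_c$. It occurs there only once, so $W_c$ is open given $S\cup\{c\}$.

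The first occurrence of $c$ on $W$ is a non-collider entered through an arrowhead. So $W$ leaves it along a directed edge and follows directed edges until it meets a collider, which lies in $S$. By acyclicity this happens before $W$ returns to $c$. The same holds backwards from the last occurrence. The two segments end at the first and the last collider of the deleted part, so they share no step. ∎

**Proof of Lemma 1.** (i) Suppose some violating walk uses $e$ at most once. Take a shortest such walk $W$ over all separations, and let $(u,v,S)$ be its separation. Since $e$ is silent, $W$ repeats a node $c$. By minimality $W_c$ is not open given $S$, so Lemma 5 applies. One of the two directed segments avoids $e$, which gives $c\in\mathrm{an}_H(S)$. By (1), $(u,v,S\cup\{c\})$ is a separation. Then $W_c$ is violating, contrary to minimality.

(ii) Let $M$ be the MAG of $H$. The two graphs have the same ancestral relations, so $M+e$ is acyclic. Suppose $M+e$ has a path that is open for a separation $(u,v,S)$. We replace each of its edges other than $e$ by a walk in $H$.

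An edge $a\to b$ with $a\notin\mathrm{an}_H(S)$ is replaced by a directed path of $H$. This path avoids $S$.

For any other edge between $a$ and $b$, start from an inducing path. It has an arrowhead at each end where the edge of $M$ has one, because a tail at $b$, say, would make $b$ an ancestor of $a$. If some interior node lies in $\mathrm{an}_H(a)\setminus\mathrm{an}_H(S)$, take the one nearest to $b$ and replace the part between it and $a$ by a directed path to $a$. Any remaining collider outside $\mathrm{an}_H(S)$ is an ancestor of $b$. If there is one, take the one nearest to $a$ and replace the part between it and $b$ by a directed path to $b$. The resulting walk keeps the required arrowheads. Its colliders lie in $\mathrm{an}_H(S)$ and its non-colliders lie outside $S$.

Now concatenate these walks. Colliders of the original path remain colliders. A non-collider can become a collider only if it is the tail of an edge of the second kind, and it then lies in $\mathrm{an}_H(S)$. Inserting round trips in $H$ gives a violating walk in $H+e$ that uses $e$ at most once. This contradicts (i). ∎

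**Proof of Lemma 2.** Suppose $K\notin\mathcal C$. Take a shortest violating walk $W$ in $K$ over all separations, and let $(u,v,S)$ be its separation. It repeats a node $c$, and by minimality $W_c$ is not open given $S$.

Replace the part of $W$ between the first and last occurrences of $c$ by a round trip along the shorter of the two directed segments in Lemma 5. The new walk $W'$ is open given $S$ and is no longer than $W$. It contains $b\to s\leftarrow b$ for some $s\in S$, so $b$ is repeated on $W'$. By minimality and Lemma 5, $b\notin S\cup\{u,v\}$ and $W'_b$ is open given $S\cup\{b\}$.

The graph $H+(b\to s)$ belongs to $\mathcal C$, whether or not $b\to s$ is an added edge. Applying (1) in this graph shows that $(u,v,S\cup\{b\})$ is a separation of $\mathcal C$. Thus $W'_b$ is a violating walk shorter than $W$, a contradiction. ∎

**Proof of Theorem 1.** *Sufficiency.* Let $j$ be a hinge of $x$ with $y$ as a possible descendant, and put $J=Q\cup\{j\}$. We first show that the representative $G$ can be chosen so that

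$$
\mathrm{pa}_G(x)=P,\qquad \mathrm{pa}_G(j)=F,\qquad F\cup\{j\}\subseteq\mathrm{pa}_G(q)\subseteq P\quad(q\in Q). \tag{3}
$$

Make $x$ the source of its chain component, which does not meet $P$. Let $T$ be a component that meets $J$. It does not meet $F$, since $G^*$ has no partially directed cycle. If $Z$ is a connected component of $T\setminus J$, its neighbours in $T\cap J$ form a clique, by conditions 2 and 3.

A node is simplicial if its neighbours form a clique, and a non-complete chordal graph has two non-adjacent simplicial nodes [6]. Applying this to $Z$ together with its neighbours shows that $Z$ contains a simplicial node of $T$. We can therefore remove simplicial nodes one at a time, first all of $T\setminus J$ and then $T\cap J$, with $j$ last if $j\in T$. Direct each edge towards the endpoint removed first. This creates no cycle or v-structure, and conditions 1 and 2 give (3).

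Let $H$ be obtained from $G$ by replacing $a\to x$ with $a\leftrightarrow x$ for every $a\in J$. In both models, (3) gives $X_J=AX_F+D\varepsilon_J$ with $D$ invertible. Substituting this into the equation for $X_x$ turns a regression on $X_F$ and $X_J$ into a regression on $X_F$ whose error is correlated only with $\varepsilon_J$. The substitution can be reversed. So $G$ and $H$ parametrize the same covariance matrices, and $H\in\mathcal C(G)$ by Lemma 3.

Let $e$ be the edge $x\to j$. Since $\mathrm{pa}_H(x)=F$, the graph $H+e$ is acyclic. By (F1), $G$ has a directed path from $j$ to $y$. This path avoids $x$ because $x\not\rightsquigarrow y$, so it lies in $H$. Hence $x\in\mathrm{an}_{H+e}(y)$.

It remains to show that $e$ is silent. A violating path must use $e$, and we read it so that $x$ precedes $j$. The following cases are exhaustive.

- If the path starts at $x$ or contains $a\leftarrow x\to j$, replace $e$ by $x\leftrightarrow j$.
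- If it contains $a\to x\to j$, then $a\in F$. Replace this part by $a\to j$.
- If it contains $a\leftrightarrow x\to j$ and $j$ is an endpoint or a non-collider, then $a\in Q$. Replace this part by $a\leftarrow j$.
- If it contains $a\leftrightarrow x\to j\leftarrow b$, then $a\in Q$ and $b\in F$. Replace this part by $a\leftarrow b$.

Each replacement gives a path in $H$ that is open given the same set. This is impossible because $H\in\mathcal C(G)$.

*Necessity.* Suppose the relation is slow. By Lemma 1(ii), there are a MAG $M\in\mathcal C(G)$ and an edge $e=(k\to j)$, silent for $M$, with $x\in\mathrm{an}_M(k)$ and $j\in\mathrm{an}_M(y)$. Since $M+e$ is acyclic,

$$
j\notin\mathrm{an}_M(x). \tag{4}
$$

By (F3), $y$ is a possible descendant of $j$. Hence $j$ is not a possible descendant of $x$, and the two nodes lie in different chain components. Choose $G$ so that both are sources of their components. Define $P$, $F$ and $Q$ by the formulas in Definition 2, so that $P=\mathrm{pa}_G(x)$ and $F=\mathrm{pa}_G(j)$. We show that $j$ is a hinge of $x$.

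*Step 1: a consequence of silence.* Let $(u,v,S)$ be a separation with $S\cap\mathrm{de}_G(x)=\varnothing$. Suppose $G$ has a directed path from $u$ to $x$ that avoids $S$, where $u=x$ is allowed. We claim that

$$
v\ne j,\qquad\text{and}\qquad v\notin F\ \text{ if }j\in S. \tag{5}
$$

By equivalence, $M$ has a walk from $u$ to $x$ that is open given $S$. Extend it by a directed path of $M$ from $x$ to $k$, and then by $e$. That directed path lies in $\mathrm{de}_G(x)$ by (F1) and (F3), so it avoids $S$. If $v=j$, we have a violating walk that uses $e$ once. If $v\in F$ and $j\in S$, we obtain one by appending the edge between $j$ and $v$, which has an arrowhead at $j$ by (F3). Both cases contradict Lemma 1(i).

*Step 2: the ancestors of $x$.* Let $R=\mathrm{an}_G(x)\setminus\mathrm{an}_G(j)$, so that $x\in R$. We claim that

$$
F\cup\{j\}\subseteq\mathrm{pa}_G(u)\subseteq R\cup F\cup\{j\}\qquad(u\in R). \tag{6}
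$$

Suppose $v\in F\cup\{j\}$ is not a parent of $u$. The set $S=\mathrm{an}_G(\{u,j\})\setminus\{u,v\}$ contains $\mathrm{pa}_G(u)$, and $S\cup\{v\}$ contains no descendant of $u$. So $(u,v,S)$ is a separation that contradicts (5).

If $u$ has a parent $i\notin R\cup F\cup\{j\}$, then $i$ is an ancestor but not a parent of $j$. So $(i,j,F)$ is a separation. A directed path from $i$ through $u$ to $x$ avoids $F$, which again contradicts (5).

This proves (6). Taking $u=x$ gives $F\cup\{j\}\subseteq P$ and $Q\subseteq R$. Condition 1 and the adjacencies in condition 2 follow.

*Step 3: ancestors that are not parents.* Let $u\in R\setminus(P\cup\{x\})$. By (6), $u\leftarrow j\to x$ is an unshielded non-collider of $G$, and hence of $M$. By (4), the edge between $j$ and $x$ in $M$ has an arrowhead at $j$. Using (4) once more, we obtain

$$
j\to u\text{ in }M\qquad\text{and}\qquad u\notin\mathrm{an}_M(x). \tag{7}
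$$

Suppose some $q\in Q$ has a parent $u\in\mathrm{pa}^*(q)\setminus P$. By (6), statement (7) applies to $u$. In $M$, the edge between $u$ and $q$ has an arrowhead at $q$ by (F3). Since $u,q,x$ is an unshielded non-collider, $M$ contains $q\to x$. Now (4) excludes $j\to q$. The edge $q\to j$ is also excluded, because with (7) it would make $q$ an ancestor of $u$. So $M$ contains $q\leftrightarrow j$, and both $q$ and $j$ are colliders on the path $u,q,j,x$. This path is open given $P$, although $P$ separates $u$ from $x$ in $G$. This proves condition 2.

Finally, suppose condition 3 fails, and take a shortest offending path $q-u_1-\dots-u_m-q'$. It has no chord, so it has no collider in $G$. Each $u_i$ is therefore an ancestor of $q$ or $q'$ along the path, and (6) gives $u_i\in R\setminus(P\cup\{x\})$. In particular, no $u_i$ is adjacent to $x$. All consecutive triples of the walk $x,q,u_1,\dots,u_m,q',x$ are thus unshielded non-colliders, in $G$ and in $M$. Every node of a walk without colliders is an ancestor of an endpoint. Hence $u_1\in\mathrm{an}_M(x)$, contrary to (7). ∎

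### 7.2 Proofs for Section 4

**Proof of Lemma 3.** Let $Y$ solve the structural equations with the same errors as $X$, but with all directed edges out of $S$ deleted. Let $\Gamma=\operatorname{Cov}(Y)$. Each difference $X_a-Y_a$ is a linear combination of those $X_s$, $s\in S$, for which $s$ is a proper ancestor of $a$. By acyclicity, $X_S$ and $Y_S$ span the same space. Therefore

$$
\sigma:=\operatorname{Cov}(X_u,X_v\mid X_S)=\Gamma_{uv}-\Gamma_{uS}\Gamma_{SS}^{-1}\Gamma_{Sv}.
$$

By the trek rule [15], $\Gamma_{ab}$ is a sum over the walks $W$ from $a$ to $b$ that have no collider and no tail at a node of $S$. Such a walk contributes $\phi^W$ if it has a bidirected edge. Otherwise it contributes $\phi^W\omega_{cc}$, where $c$ is its source.

Write $\Gamma_{SS}=D+E$, where $D=\operatorname{diag}(\omega_{ss})$ collects the walks of length zero. Expand

$$
\Gamma_{SS}^{-1}=\sum_{m\ge0}(-1)^mD^{-1}(ED^{-1})^m
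$$

as a formal power series in the edge parameters, with Laurent polynomials in the variances as coefficients. This expresses $\sigma$ as a sum over all open walks $W$ from $u$ to $v$. The term of $W$ is the product of $\phi^W$, some variances of nodes outside $S$, and a factor $-1/\omega_{ss}$ for each occurrence of a collider $s$. The sign of a term is determined by its degree in $(\omega_{ss})_{s\in S}$, so no terms cancel. The edge monomials of $\sigma$ are thus exactly the $\phi^W$.

Now $f_{uvS}=\sigma\det\Sigma_{SS}$. The series $\det\Sigma_{SS}$ is invertible, because its constant term is $\prod_{s\in S}\omega_{ss}$. Every edge monomial of a product is divisible by an edge monomial of each factor. Applying this to $f_{uvS}=\sigma\det\Sigma_{SS}$ and to $\sigma=f_{uvS}(\det\Sigma_{SS})^{-1}$ proves both claims. ∎

**Proof of Lemma 4.** Fix a triple and put $g(t)=f_{uvS}(\theta\circ t)$. Let $\|g\|$ be the largest absolute coefficient of this polynomial. Its coefficients are the terms of the integer polynomial $f_{uvS}$, evaluated at $\theta$. All parameters are at most $L$ in absolute value, and all variances are at least $1/L$. So Lemma 3 gives

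$$
|(\theta\circ\xi)^W|\le C\|g\|
$$

for every short open walk $W$, where $C$ depends only on $p$ and $L$. If $g=0$, there is nothing to prove.

Among polynomials of bounded degree with $\|g\|=1$, the probability $\mathbb P\{|g(\xi)|\le C\delta\}$ tends to zero uniformly as $\delta\downarrow0$. Otherwise compactness would give a nonzero polynomial that vanishes on a set of positive measure. A union bound over the triples completes the proof. ∎

**Proof of Theorem 2.** The true parameter is retained with probability at least $1-\alpha$, which proves simultaneous honesty.

Fix $\theta$ with support in $\mathcal C$, and put $\Sigma_0=\Sigma(\theta\circ\xi)$. By Lemma 3, the minors of separations vanish at $\Sigma_0$, and the minors of all other triples are almost surely nonzero. For small $\gamma>0$, the event that the latter are all at least $\gamma$ in absolute value has probability arbitrarily close to one. We work on this event. Constants $C$ below depend only on $p$, $L$, $\delta$ and $\gamma$.

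Every retained $\phi$ satisfies

$$
\|\Sigma(\phi)-\Sigma_0\|\le\lambda:=C_\alpha/\sqrt n+\|\hat\Sigma_n-\Sigma_0\|=O_{\mathbb P_\theta}(n^{-1/2}).
$$

It suffices to show, for small $\lambda$, that $|\tau_{xy}(\phi)|$ is at most $0$, $C\sqrt\lambda$ and $C\lambda$ in the three cases of (2). Minors are Lipschitz on bounded sets, so $\delta$-regularity gives

$$
|\phi^W|\le C\lambda\qquad\text{for every short violating walk }W. \tag{8}
$$

*Step 1: the strong edges form a member of $\mathcal C$.* For a triple that is not a separation, $|f_{uvS}(\phi)|\ge\gamma/2$ when $\lambda$ is small. Some term of this minor is then bounded away from zero. All parameters are bounded, so each edge $e$ in that term has $|\phi_e|\ge\gamma'$, for a constant $\gamma'>0$.

Let $H$ consist of all edges with $|\phi_e|\ge\gamma'$. By Lemma 3, $H$ has an open walk for every triple that is not a separation of $\mathcal C$. By (8), it has no violating walk when $\lambda$ is small. Thus $H\in\mathcal C$.

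If $y\rightsquigarrow x$, then $H$ has a directed path from $y$ to $x$. The support of $\phi$ is acyclic and contains $H$, so $\tau_{xy}(\phi)=0$.

*Step 2: the square-root bound.* The effect $\tau_{xy}(\phi)$ is the sum of $\phi^\pi$ over the directed paths $\pi$ from $x$ to $y$ in the support of $\phi$. Fix such a path and put $K=H\cup\pi$. This graph is acyclic. Since $x\not\rightsquigarrow y$, it is not in $\mathcal C$, so it has a short violating walk $W$.

The edges of $H$ are bounded away from zero, and $W$ uses each edge of $\pi$ at most twice. Hence $|\phi^\pi|^2\le C|\phi^W|$, and (8) gives $|\phi^\pi|\le C\sqrt\lambda$.

*Step 3: the linear bound.* Call an edge $e$ of $\pi$ *harmful* if $H+e\notin\mathcal C$. A harmful edge satisfies $|\phi_e|^2\le C\lambda$, by (8) applied in $H+e$. There are three cases.

- If $K$ has a violating path $W$, then $W$ uses each edge of $\pi$ at most once. So $|\phi^\pi|\le C|\phi^W|$, and (8) gives $|\phi^\pi|\le C\lambda$.
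- If $\pi$ has two harmful edges, then $|\phi^\pi|\le C\lambda$.
- Otherwise $K$ has no violating path and at most one harmful edge. Since $K\notin\mathcal C$, Lemma 2 shows that there is exactly one, say $e$. Applied to $K-e$, Lemma 2 gives $K-e\in\mathcal C$. Then $e$ is silent for $K-e$ and $x\in\mathrm{an}_K(y)$, so the relation is slow.

If the relation is not slow, every path therefore satisfies $|\phi^\pi|\le C\lambda$. ∎

**Proof of Theorem 3.** We choose a graph $M\in\mathcal C$ and an edge $e$. If the relation is slow, Lemma 1(ii) lets us take a MAG $M$ and a silent edge $e$ with $x\in\mathrm{an}_{M+e}(y)$. Otherwise, take any $M\in\mathcal C$ with $y\notin\mathrm{an}_M(x)$, and let $e$ be $x\to y$. In both cases $e\notin M$.

Let $\theta$ have unit variances, the value $1/(12p)$ on each edge of $M$, and zeros elsewhere. Let $\theta_h$ have, in addition, the coefficient $h\in(0,1]$ on $e$. By diagonal dominance, both lie in $\Theta$. All edge coefficients are positive, so $\tau_{xy}(\theta_h\circ\xi)\ge\kappa_0h$ for a constant $\kappa_0>0$. Let $d_n(h)$ be the total variation distance between the laws of the data under $\mathbb P_\theta$ and $\mathbb P_{\theta_h}$. Honesty at $\theta_h$ gives

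$$
\mathbb P_\theta\{U_n\ge\kappa_0h\}\ge1-\alpha-d_n(h). \tag{9}
$$

By Pinsker's inequality, the distance between the laws of $n$ observations from $N(0,\Sigma)$ and from $N(0,\Sigma')$ is at most $C\sqrt n\,\|\Sigma-\Sigma'\|$ on any compact set of positive definite matrices. Using the same $\xi$ in both models gives $d_n(h)\le C\sqrt n\,h$. With $h=\kappa n^{-1/2}/\kappa_0$, this proves the theorem for relations that are not slow.

For slow relations we prove

$$
d_n(h)\le Ch+C\sqrt n\,h^2. \tag{10}
$$

The theorem then follows from (9) with $h=\kappa n^{-1/4}/\kappa_0$.

*Step 1: coordinates on the positive definite cone.* Complete $M$ to a graph $\bar M$ by adding one edge for each non-adjacent pair. The edge is $u\to v$ if $u\in\mathrm{an}_M(v)$, and $u\leftrightarrow v$ if neither node is an ancestor of the other.

The parametrization of $\bar M$ is a diffeomorphism onto the positive definite cone. Its inverse regresses each variable on its proper ancestors and takes the covariance matrix of the residuals, which vanishes at ancestor–descendant pairs. Write these coordinates as $(\chi,\psi)$, where $\chi$ consists of the parameters of $M$ and $\psi$ of those of the added edges.

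For a non-adjacent pair $u,v$ of $M$, let $A=\mathrm{an}_M(\{u,v\})$ and $g_{uv}=[(\Sigma_{AA})^{-1}]_{uv}$. Up to sign, $g_{uv}$ is the minor of the separation $(u,v,A\setminus\{u,v\})$ divided by $\det\Sigma_{AA}$. So $g(\chi,0)=0$.

We claim that the Jacobian $\partial g/\partial\psi$ is invertible. In terms of the parameters of $\bar M$,

$$
(\Sigma_{AA})^{-1}=(I-B_{AA})\Lambda(I-B_{AA})^T,\qquad \Lambda=(\Omega_{AA})^{-1}.
$$

If $u\in\mathrm{an}_M(v)$, this gives $g_{uv}=-\beta_{uv}/\omega_{vv}$. If neither node is an ancestor of the other, both are childless in $A$, so $g_{uv}=\Lambda_{uv}$ and

$$
\partial g_{uv}/\partial\omega_{uv}=-(\Lambda_{uu}\Lambda_{vv}+\Lambda_{uv}^2)\ne0.
$$

In this case $g_{uv}$ involves only parameters within $A$, and every other pair in $A$ has a strictly smaller set of ancestors. Ordering the pairs by $|A|$ therefore makes the Jacobian triangular with nonzero diagonal.

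*Step 2: the silent edge is tangent to the model of $M$.* Let $(\chi_h(t),\psi_h(t))$ be the coordinates of $\Sigma(\theta_h\circ t)$. They are smooth in $(h,t)$, with $\chi_0(t)=\theta\circ t$ and $\psi_0(t)=0$.

By Lemmas 1(i) and 3, the minor of every separation is divisible by $h^2$. So $g(\chi_h(t),\psi_h(t))=O(h^2)$. Differentiate at $h=0$. Since $\partial g/\partial\chi=0$ there and $\partial g/\partial\psi$ is invertible, the derivative of $\psi_h(t)$ vanishes at $h=0$. Hence, uniformly over the cube of values of $t$,

$$
\Sigma(\theta_h\circ t)=\Sigma(\theta\circ t')+O(h^2),\qquad t':=\chi_h(t)/\theta. \tag{11}
$$

The division is coordinatewise over the parameters of $M$.

*Step 3: the perturbation absorbs the first-order change.* Let $t_M$ denote the coordinates of $t$ that belong to $M$. For fixed $t_e$, the map $t_M\mapsto t'$ is within $O(h)$ of the identity in the $C^1$ norm. For small $h$ it is thus injective on the cube, has Jacobian determinant $1+O(h)$, and maps into an $O(h)$ neighbourhood of the cube.

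It follows that the image of the uniform distribution is within $O(h)$ of the uniform distribution in total variation, uniformly in $t_e$. Together with (11) and Pinsker's inequality, this proves (10). ∎

### 7.3 Proofs for Section 5

**Proof of Corollary 1.** Suppose $x\not\rightsquigarrow y$ is learned at level $0$. Then there is a separation $(v,y,\varnothing)$ such that every $H\in\mathcal C$ has a walk without colliders from $v$ to $x$. In the first situation take $v=x$. In the second, follow a walk from $v$ to $y$ that is open given $\{x\}$ until it first reaches $x$.

If $H+e$ has a directed path from $x$ to $y$, appending this path gives a violating walk that uses $e$ at most once. By Lemma 1(i), $e$ is not silent.

For the second claim, let $j$ be a hinge of $x$ and choose $G$ as in (3). If $Q$ were a clique, then $Q\cup\{j,x\}$ would be a clique whose nodes all have exactly $F$ as their outside parents. Any reordering of this clique gives the same model, contrary to $j\in\mathrm{pa}^*(x)$. So $Q$ contains non-adjacent nodes $q,q'$, and $\{j,q,q',x\}$ induces five edges. The claim follows from Theorem 1. ∎

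**Proof of Corollary 2.** In the proof of Theorem 2, the graph $H$ is now a DAG in $[G]$, which gives the case $r_n=0$. A directed path $\pi$ from $x$ to $y$ has an edge outside $H$. By acyclicity, its endpoints are non-adjacent in $H$, so some set separates them. This edge is itself a violating path, and Step 3 gives $|\phi^\pi|\le C\lambda$.

For the lower bound, use the argument for the rate $n^{-1/2}$ in the proof of Theorem 3, with a DAG $M\in[G]$ in which $y$ is not an ancestor of $x$. ∎
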